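\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\qm}{QM}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ideal}{\mathrm{I}}

\title[Finite Convergence for Multilinear Programs]{An Elementary Proof of
Finite Convergence for Disjointly Constrained Multilinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The maximum of a multilinear function over a product of polytopes is bounded
from above by a hierarchy of sum of squares relaxations.
Kellner proved that these bounds tend to the maximum, and that they reach it at
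a finite level if there are only finitely many maximizers.
His proof invokes the theorems of Putinar and of Marshall.
We give a short proof that assumes neither of them.
Apart from Farkas' Lemma and basic facts on the ideal of a finite set of points,
it consists of a few explicit polynomial identities.

The argument works for every description of the polytopes by linear equations
and inequalities.
It extends to all polynomial objectives whose maximizers are sharp.
\end{abstract}

\maketitle

\section{Introduction}

Let $P_i\subseteq\R^{d_i}$, $i=1,\ldots,l$, be nonempty polytopes, and let
$f(x_1,\ldots,x_l)$ be a real polynomial of degree at most one in each block of
variables $x_i\in\R^{d_i}$.
The associated \emph{disjointly constrained multilinear program} asks for
\begin{equation}\label{eq:multilinear}
  f^* := \max\left\{ f(x_1,\ldots,x_l)\ |\ x_1\in P_1,\ldots,x_l\in P_l\right\}.
\end{equation}
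Lasserre's method~\cite{lasserre} assigns to this problem a nonincreasing
sequence of upper bounds $f_t$, each the value of a semidefinite program.
Kellner~\cite{kellner} showed that $f_t$ tends to $f^*$, and that $f_t=f^*$ for
large $t$ if~\eqref{eq:multilinear} has finitely many optimal solutions.
A bilinear case arising from polytope containment had been settled before by
Kellner and Theobald~\cite{kt}.

Both papers analyze the normal cone at a maximizer, add redundant constraints
and change coordinates, in order to verify Marshall's boundary Hessian
condition.
The certificate itself then comes from Marshall's
theorem~\cite{marshall2006}, \cite[Theorem~9.5.3]{marshall2008}.
Behind that theorem stand Putinar's Positivstellensatz~\cite{putinar},
Scheiderer's local-global principle~\cite{scheiderer}, and a computation in
completed local rings.
Two simplifications of this theory are known.
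Marshall~\cite{marshall2006} derives the local-global principle from the Basic
Lemma of Kuhlmann, Marshall, and Schwartz~\cite{kms}.
Burgdorf, Scheiderer, and Schweighofer~\cite{bss} work with pure states on
ideals, which requires a separation theorem, the Krein--Milman theorem, and a
multiplicativity theorem for pure states; see also Kriel and
Schweighofer~\cite{ks}.
Their result for polytopes~\cite[Theorem~7.8]{bss} allows products of
constraints, which the hierarchy does not.

The purpose of this note is to prove Kellner's theorem without any of these
tools.
Put $g=f^*-f$, and let $q$ be the sum of the squares of generators of the ideal
of the maximizers.
Interpolation gives a certificate for $g+Cq$, with $C$ a large constant.
One identity reverses the sign of the error term, giving a certificate for
$g-qp$ with $p$ positive at the maximizers.
A geometric sum then makes $p$ positive on the whole feasible set.
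What remains is the case of a strictly positive polynomial, for which we include
a short proof as well.
The origins of the individual devices are indicated where they are used.

Section~\ref{sec:multilinear} contains the one geometric fact that we need.
The hierarchy is defined, and the theorem is stated and proved, in
Section~\ref{sec:sos}.
Two consequences are recorded in Section~\ref{sec:apps}.

\section{Multilinear Programs}\label{sec:multilinear}

Write $x=(x_1,\ldots,x_l)\in\R^d$, where $d=d_1+\dots+d_l$.
Collecting the given constraints of all the $P_i$, we have
\[
  \P := P_1\times\dots\times P_l
  = \{x\in\R^d\ |\ \alpha_1(x),\ldots,\alpha_m(x)\ge 0,\
  \beta_1(x)=\dots=\beta_n(x)=0\}
\]
with affine polynomials $\alpha_j,\beta_j$.
No independence or dimension assumption is made on this description.

For $p\in\R[x]$ and $v\in\R^d$, let
$T_vp := p(v)+\nabla p(v)^T(x-v)$
be the Taylor polynomial of order one, and let $\mm_v$ be the ideal of all
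polynomials vanishing at $v$.
Throughout, $g:=f^*-f$.
Thus $g\ge0$ on $\P$, and $Z:=\{v\in\P\ |\ g(v)=0\}$ is the set of optimal
solutions.

\begin{lemma}\label{lem:sharp}
If $Z$ is finite and $v\in Z$, then $T_vg>0$ on $\P\setminus\{v\}$.
\end{lemma}

\begin{proof}
Since $g(v)=0$ and $g$ is affine in each block,
\[
  T_vg(x)=\sum_{i=1}^l g(v_1,\ldots,v_{i-1},x_i,v_{i+1},\ldots,v_l).
\]
For $x\in\P$ all summands are nonnegative.
If $x_i\neq v_i$, the $i$-th summand is positive, for otherwise $Z$ would
contain the segment from $v$ to $(v_1,\ldots,x_i,\ldots,v_l)$.
\end{proof}

\section{The semidefinite hierarchy and its convergence}\label{sec:sos}

Let $\Sigma[x]$ be the cone of sums of squares in $\R[x]$, and put
\[
  \qm := \Big\{\sigma_0+\sum_{j=1}^m\sigma_j\alpha_j\ \Big|\
  \sigma_j\in\Sigma[x]\Big\},\qquad
  \ideal := \Big\{\sum_{j=1}^n\tau_j\beta_j\ \Big|\ \tau_j\in\R[x]\Big\}.
\]
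The truncations $\qm_t$ and $\ideal_t$ are obtained by requiring
$\deg\sigma_j\le 2t-2$ and $\deg\tau_j\le 2t-1$ for $j\ge1$.
For $t\ge l$, level $t$ of the hierarchy has the value
\begin{equation}\label{eq:hierarchy}
  f_t := \inf\{\mu\in\R\ |\ \mu-f\in\qm_t+\ideal_t\},
\end{equation}
where $\inf\emptyset=\infty$.
The sets $\qm_t+\ideal_t$ increase with $t$, and their union is
\[
  M:=\qm+\ideal .
\]
A point belongs to $\P$ if and only if all elements of $M$ are nonnegative at
it.
In particular, $f_t\ge f_{t+1}\ge f^*$.

Here is the result to be proved.

\begin{thm}[{Kellner~\cite[Theorem~3.1]{kellner}}]\label{thm:main}
Let $P_1,\ldots,P_l$ be nonempty polytopes.
\begin{enumerate}
\item The values $f_t$ converge to $f^*$ from above.
\item If $Z$ is finite, then $f^*-f\in\qm+\ideal$.
Hence $f_t=f^*$ for all large $t$.
\end{enumerate}
\end{thm}

The set $M$ is a \emph{quadratic module}: it contains $1$ and is closed under
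addition and under multiplication by squares.
By the affine form of Farkas' Lemma~\cite[Corollary~7.1h]{schrijver}, an affine
polynomial that is nonnegative on $\P$ is a nonnegative linear combination of
$1$, the $\alpha_j$, and the $\pm\beta_j$.
So
\begin{equation}\label{eq:farkas}
  \text{every affine polynomial that is nonnegative on $\P$ lies in $M$.}
\end{equation}
Moreover, for $u,h\in\R[x]$ and $c\in\R$,
\begin{equation}\label{eq:key}
  u+h,\ u-h\in M\quad\Longrightarrow\quad (1+c^2h^2)\,u-2ch^2\in M,
\end{equation}
because the last polynomial equals
$\frac12(1-ch)^2(u+h)+\frac12(1+ch)^2(u-h)$.

We begin with part (1).
For constant $u$, the rule~\eqref{eq:key} is the usual way to see that $M$ is
Archimedean; compare~\cite[Proposition~3.2(d)]{bss}.

\begin{lemma}\label{lem:bounded}
For every $a\in\R[x]$ there is a constant $C>0$ with $C\pm a\in M$.
\end{lemma}

\begin{proof}
The polynomials $a$ with this property form a vector space, which contains the
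affine polynomials by~\eqref{eq:farkas}.
It is closed under squaring: after scaling we have $1\pm a\in M$,
and~\eqref{eq:key} with $u=c=1$ gives $1-a^2\in M$.
By $4ab=(a+b)^2-(a-b)^2$ it is closed under products, so it is all of $\R[x]$.
\end{proof}

The next statement is Putinar's theorem for polytopes.
Our proof is a variant of the elementary one in~\cite[Chapter~5]{marshall2008},
from which we take the idea of improving a bound by multiplying with a square.
The passage to a maximal quadratic module is replaced by $d+1$ explicit
extensions.

\begin{prop}[Putinar~\cite{putinar}, Jacobi and Prestel~\cite{jp}]
\label{prop:positive}
Every polynomial $p$ that is positive on $\P$ lies in $M$.
\end{prop}

\begin{proof}
Let $N\supseteq M$ be a quadratic module which is \emph{proper}, that is,
$-1\notin N$.
Given $a\in\R[x]$, put
\[
  \mu:=\sup\{\lambda\in\R\ |\ a-\lambda\in N\},\qquad F:=a-\mu .
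\]
The supremum is finite: if $C\pm a\in M$, then $\lambda=-C$ is admissible, and
every admissible $\lambda$ has $C-\lambda\in N$, hence $\lambda\le C$.

We claim that the quadratic module $N+F\,\R[x]$ is again proper.
If not, then $-1-bF\in N$ for some $b\in\R[x]$.
For every $\varepsilon>0$ we have $F+\varepsilon^2\in N$, so $N$ contains
\[
  (1+\varepsilon b)^2(F+\varepsilon^2)+2\varepsilon(-1-bF)
  =F-2\varepsilon+\varepsilon^2(1+b^2F)+2\varepsilon^3b+\varepsilon^4b^2 .
\]
Applying Lemma~\ref{lem:bounded} to $1+b^2F$, $2b$, and $b^2$, we get
$F-2\varepsilon+C(\varepsilon^2+\varepsilon^3+\varepsilon^4)\in N$ with $C$
independent of $\varepsilon$.
For small $\varepsilon$ this contradicts the definition of $\mu$.

Apply the claim to $N=M$ and $a=p$, and let $\mu_0$ be the supremum in this
case.
Then apply it $d$ more times, each time to the module just obtained, with $a$
running through the coordinate functions.
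The result is a proper quadratic module $N$ containing $M$, $\pm(p-\mu_0)$, and
$\mm_z$ for some $z\in\R^d$.
Every $b\in N$ satisfies $b(z)\in b+\mm_z\subseteq N$, and therefore
$b(z)\ge0$.
It follows that $z\in\P$ and $\mu_0=p(z)>0$.
So $p-\lambda\in M$ for some $\lambda>0$, and $p\in M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (1)]
Given $\varepsilon>0$, Proposition~\ref{prop:positive} places
$f^*+\varepsilon-f$ in $M$.
Hence $f^*\le f_t\le f^*+\varepsilon$ for all large $t$.
\end{proof}

For part (2) we use~\eqref{eq:key} once more, now with a polynomial $u$ that
vanishes on $Z$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Let $h_1,\ldots,h_s$ generate the ideal $J=\bigcap_{v\in Z}\mm_v$, and put
$q:=h_1^2+\dots+h_s^2$.
After multiplying the $h_j$ by a small positive constant, we have $q<1$ on $\P$
and
\[
  |T_vh_j(w)|\le T_vg(w)
  \qquad\text{for all $j$, all $v\in Z$, and all vertices $w$ of $\P$.}
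\]
Indeed, these are finitely many conditions, both sides vanish if $w=v$, and
otherwise the right side is positive by Lemma~\ref{lem:sharp}.
The affine polynomials $T_v(g\pm h_j)$ are then nonnegative on $\P$, so they lie
in $M$ by~\eqref{eq:farkas}.

\smallskip
\emph{Step 1: There is a $C>0$ with $g+Cq\pm h_j\in M$ for all $j$.}
For $v\in Z$ choose a polynomial $e_v$ that is $1$ at $v$ and $0$ on
$Z\setminus\{v\}$.
The polynomial
\[
  \sum_{v\in Z}e_v^2\;T_v(g\pm h_j)\ \in M
\]
vanishes on $Z$ and has the same gradient as $g\pm h_j$ at every point of $Z$.
So it differs from $g\pm h_j$ by an element of $\bigcap_{v\in Z}\mm_v^2$.
As the $\mm_v$ are pairwise comaximal, this intersection equals
$\prod_{v\in Z}\mm_v^2=J^2$.
Every element of $J^2$ is a sum of terms $2ahh'$ with $a\in\R[x]$ and
$h,h'\in\{h_1,\ldots,h_s\}$.
Each such term lands in $M$ once a multiple of $q$ is added:
Lemma~\ref{lem:bounded} provides $K>0$ with $K-a^2\in M$, and then
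\[
  2ahh'+(K+1)q=(ah+h')^2+(K-a^2)h^2+K(q-h^2)+(q-h'^{\,2})\in M .
\]
Since $q\in M$, every sufficiently large $C$ works for all $j$ and both signs.

\smallskip
\emph{Step 2: There is a polynomial $p$, positive on $Z$, with $g-qp\in M$.}
Put $u:=g+Cq$.
Apply~\eqref{eq:key} with $h=h_j$ and $c=sC$, and average over $j=1,\ldots,s$.
This shows that $M$ contains
\[
  (1+sC^2q)\,u-2Cq=g-qp,\qquad\text{where } p:=C-sC^2u .
\]
On $Z$ we have $u=0$ and thus $p=C>0$.

\smallskip
\emph{Step 3: $g\in M$.}
The compact set $\{x\in\P\ |\ p(x)\le0\}$ misses $Z$, so $g$ is positive on it.
Hence $p+2kg>0$ on $\P$ for some integer $k\ge1$.
Since $g\ge0$ and $0<1-q\le1$ on $\P$, it follows that
\[
  r:=(1-q)^{2k}p+g\sum_{i=0}^{2k-1}(1-q)^i\ \ge\ (1-q)^{2k}(p+2kg)\ >\ 0
  \quad\text{on }\P .
\]
So $r\in M$ by Proposition~\ref{prop:positive}.
Evaluating the geometric sum and using $q\in\Sigma[x]$, we obtain
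\[
  g=(1-q)^{2k}(g-qp)+qr\in M .
\]
Thus $f^*-f\in\qm_t+\ideal_t$, and $f_t=f^*$, for all large $t$.
\end{proof}

Dominating $J^2$ by a sum of squares, as in Step~1, is also an ingredient of the
pure state method~\cite{bss,ks}.
Multipliers of the form $(1-q)^{2k}$ were used for strictly positive polynomials
by Schweighofer~\cite{schweighofer} and Averkov~\cite[Lemma~7]{averkov}.
In Step~3 they take over the role of the Basic Lemma and the local-global
principle, while Step~2 makes local parameters and completions unnecessary.
Like the proof in~\cite{kellner}, ours gives no bound on $t$.

\section{Applications}\label{sec:apps}

\subsection{Polynomial objectives with sharp maximizers}
Multilinearity and the product structure of $\P$ entered only through
Lemma~\ref{lem:sharp}.
The same argument therefore gives an elementary proof of the following
first-order case of Marshall's theorem, in which the polytope need not be
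simple.

\begin{cor}
Let $\P$ be any nonempty polytope, let $f$ be any polynomial, and let $f^*$ be
its maximum on $\P$.
Suppose that every maximizer $v$ is \emph{sharp}, that is,
$\nabla f(v)^T(x-v)<0$ for all $x\in\P\setminus\{v\}$.
Then $f^*-f\in\qm+\ideal$.
\end{cor}

\begin{proof}
A sharp maximizer is the only maximizer of a linear function on $\P$, so it is a
vertex.
Thus $Z$ is finite, the conclusion of Lemma~\ref{lem:sharp} holds by hypothesis,
and the proof of Theorem~\ref{thm:main}~(2) applies unchanged.
\end{proof}

\subsection{Polytope containment}
Let $P$ be a nonempty polytope given by linear constraints, and let
$Q=\conv\{w_1,\ldots,w_k\}$ have the origin in its interior.
The polar $Q^\circ=\{y\ |\ w_j^Ty\le1 \text{ for all } j\}$ is a polytope, and
$P\subseteq Q$ holds exactly when $x^Ty\le1$ on $\P=P\times Q^\circ$.
If $x^Ty$ has finitely many maximizers on $\P$, Theorem~\ref{thm:main} gives
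\[
  P\subseteq Q\quad\Longleftrightarrow\quad 1-x^Ty\in\qm+\ideal .
\]
This is the containment certificate of Kellner and
Theobald~\cite[Theorem~4.3]{kt}, which thereby has an elementary proof as well.

\end{document}
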